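# Gradient Regularization as Feedback: A Strict Saddle That Attracts Noisy Saddle-Free Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Saddle-Free Newton (R-SFN) preconditions the gradient $g$ by $(H^2+(M\|g\|+\delta)I)^{-1/2}$, where $H$ is the Hessian. Its saddle avoidance has been argued from two safeguards, noise and a floor $\delta>0$, both supposedly as small as one likes. We ask what the floor actually does. For $\delta=0$ we construct an objective on $\mathbb R^3$, with Lipschitz Hessian, whose critical points are two global minimizers and one strict saddle. R-SFN converges to the saddle from every point of a prescribed ball, under *every* noise sequence of sufficiently small relative size. Such an objective exists for every step-size in $(0,1]$ and every overestimate $M$ of the Lipschitz constant. The cause is the regularization itself, which closes a feedback loop that stabilizes the direction of negative curvature. For $\delta>0$ and polynomially small noise, we show that the worst-case time to leave negative curvature is $\delta^{-3/2}$, up to logarithms. Finally, the scaling $M\|g\|$ is borderline: if $M$ grows, however slowly, as the gradient vanishes, then uniform noise of any fixed relative size restores avoidance.

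# 1 Introduction

Our setting is the minimization of a smooth, possibly non-convex function:

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

Writing $g=\nabla f$ and $H=\nabla^2 f$, the Regularized Saddle-Free Newton (R-SFN) method of [Simpson and Becker, 2023] is the iteration

$$x_{(k+1)}=x_{(k)}-\eta A_{(k)}^{-1}\left(g_{(k)}+\zeta_{(k)}\right),\qquad A=\left(H^2+\lambda^2I\right)^{1/2} \tag{2}$$

with step-size $\eta\in(0,1]$, and with regularization and noise satisfying

$$\lambda^2=M\|g\|+\delta,\qquad \|\zeta\|\le\sigma\|g\| \tag{3}$$

We call $\delta$ the *floor* and $\sigma$ the *noise level*. The floor was introduced so that the Stable Manifold Theorem would apply. It is treated as a technicality and set to zero in practice, with good reason, since a positive floor makes local convergence linear. How does saddle avoidance depend on this parameter?

Section 3 shows that without the floor a strict saddle can attract an open set, and that small noise does not help. Section 4 shows that a positive floor gives a worst-case escape time of order $\delta^{-3/2}$, with upper and lower bounds that match up to logarithms. Thus the cost of a small floor is polynomial, while the cost of small noise is at most polylogarithmic. Section 5 gives a regularization that avoids every strict saddle and keeps super-linear convergence.

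## 1.1 A Motivating Example

Take $M=\eta=1$, $\delta=\sigma=0$, and the descending ridge

$$f(u,v,z)=-u-\tfrac a2v^2-\tfrac b2z^2,\qquad 1\ll a\ll b$$

On the $u$-axis, $\lambda=1$ and R-SFN advances one unit per step. Small deviations in $v$ and $z$ are multiplied by

$$1+\frac a{\sqrt{1+a^2}}=2-\mathcal O(a^{-2})\qquad\text{and}\qquad 1+\frac b{\sqrt{1+b^2}}<2$$

The rates are almost equal, however different the curvatures are. This is the intended benefit of the saddle-free scaling.

Now add $\frac c2uv^2$, with $c>0$ small. At the origin the gradient and Hessian are unchanged, but the multiplier of $v$ becomes $2+c/a+\mathcal O(a^{-2})$. For large $a$, the weakly curved direction now grows *faster* than the strongly curved one.

This suggests a controller. A deviation in $z$ changes $\|g\|$, hence the step length, and so is recorded in $u$. Small cubic terms copy the record to $v$, where it outgrows the original deviation and can be subtracted from it. Positive curvature in $v$ then erases the record. Section 3 makes this precise.

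## 1.2 Related Work

The absolute value of the Hessian was popularized by [Dauphin et al., 2014], and the scaling $\lambda^2=M\|g\|$ comes from the convex theory of [Mishchenko, 2023] and [Doikov and Nesterov, 2023]. Among related methods, [Paternain et al., 2019] prove fast escape using an eigenvalue floor, and [Truong et al., 2023] prove avoidance with a vanishing regularization. Both treat saddles with invertible Hessian. The avoidance theorem of [Simpson and Becker, 2023] concerns all strict saddles, but assumes $\delta>0$ and gives no rate.

The revision [Simpson and Becker, 2026] takes $\delta=0$ and replaces the noise by a step along an approximate negative eigenvector, obtaining $\mathcal O(\epsilon^{-3/2})$ second-order complexity. It also suggests that a stable manifold analysis may be possible. Our results do not affect that algorithm. They show that its eigenvector step cannot be traded for random initialization and small gradient noise, and that the conclusion of such an analysis fails at some degenerate strict saddles.

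Avoidance for first-order methods goes back to [Pemantle, 1990] and [Lee et al., 2016]. The recent framework of [Qiu et al., 2026] permits vanishing noise, but requires an update field that is $C^1$ near the saddle. In the negative direction, [Schaeffer and McCalla, 2019] use a singular gradient step to collapse an open set onto a stable manifold, and [Du et al., 2017] exhibit exponential escape times. Both examples concern unperturbed iterations. [Li and Hu, 2026] give a bounded-noise counterexample for the stochastic subgradient method in the non-smooth setting. We know of no earlier noise-robust example for a saddle-free Newton method.

We borrow three ideas. Prescribing derivatives along an orbit is familiar from [Franks, 1971] and [Cartis et al., 2010]. The principle that, without a gap between growth rates, small perturbations can turn a long matrix product into a multiple of the identity is due to [Bonatti et al., 2003]. Their perturbations are arbitrary, while ours must come from an objective, so we give a direct construction. Our upper bound adapts the two-trajectory argument of [Jin et al., 2017]. Table 1 summarizes the outcome.

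| $\lambda^2$ | Noise level | Behavior | Result |
|---|---|---|---|
| $M\lVert g\rVert$ | small or vanishing | a strict saddle can attract | Theorem 1 |
| $M\lVert g\rVert+\delta$ | $\delta$, for example | escape time $\tilde\Theta(\delta^{-3/2})$ | Theorems 2, 3 |
| $\lVert g\rVert\ll\lambda^2\ll1$ | any fixed level in $(0,1]$ | almost sure avoidance | Theorem 4 |
| $M\lVert g\rVert+\lVert g\rVert^{1/2}$ | of order $\lVert g\rVert^{1/4}$ | avoidance, super-linear rate | Corollary 1 |

Table 1: R-SFN near strict saddles

# 2 Preliminaries

Norms are Euclidean or spectral, and $\mu(x)$ is the least eigenvalue of $H(x)$. Iteration counts appear in parentheses, and a superscript $+$ marks the next iterate. A run of eq. (2) stops if it reaches a critical point.

**Assumption 1: Smoothness**

The function $f$ is bounded below, $\|H\|\le L$, and $H$ is $M$-Lipschitz.

**Definition 1: Strict Saddle**

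A point $x_s$ is a strict saddle if $g(x_s)=0$ and $\mu(x_s)<0$.

**Definition 2: Noise**

Noise of level $\sigma$ is any sequence, random or not, with $\|\zeta_{(k)}\|\le\sigma\|g_{(k)}\|$. It is *uniform* if $\zeta_{(k)}=\sigma\|g_{(k)}\|\xi_{(k)}$, with the $\xi_{(k)}$ independent and uniform in the unit ball.

For $s>0$, the substitution

$$\tilde f(x)=\frac{f(\bar x+sx)}{Ms^3} \tag{4}$$

turns R-SFN with parameters $(M,\delta)$ into R-SFN with parameters $(1,\delta/(Ms)^2)$. It preserves $\eta$ and $\sigma$. Our positive results also use a version of the descent estimate in [Simpson and Becker, 2023].

**Lemma 1: Descent**

Under Assumption 1, if $\eta=1$, $\lambda^2\ge M\|g\|$ and $\sigma\le\lambda/(8(L+\lambda))$, then $f^+\le f-\frac18\lambda\|A^{-1}g\|^2$.

**Proof**

Put $p=A^{-1}g$ and $d=A^{-1}(g+\zeta)$. Since $\|g\|\le(L+\lambda)\|p\|$, we have $\|\zeta\|\le\lambda\|p\|/8$. Hence $\frac78\|p\|\le\|d\|\le\frac98\|p\|$ and $M\|d\|\le\frac98\lambda$. Taylor's theorem and $H\preceq A$ give

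$$f^+-f\le-\tfrac12\langle Ad,d\rangle+\|\zeta\|\|d\|+\tfrac M6\|d\|^3\le-\left(\tfrac12-\tfrac17-\tfrac3{16}\right)\lambda\|d\|^2\le-\tfrac18\lambda\|p\|^2$$

▲

# 3 Saddle Attraction

Fix $\eta\in(0,1]$ and, by eq. (4), take $M=1$. Points of $\mathbb R^3$ are written $(y,z)$ with $y=(u,v)$. We first find the limit of R-SFN on a very sharp ridge. We then design a stretch of ridge on which this limit contracts, and chain shrinking copies of it toward a saddle.

## 3.1 The Limit Map

Given smooth functions $h,q,b$ on $\mathbb R^2$ and a small $s>0$, consider the objective

$$-u+h(y)+zq(y)-\frac{z^2}{2s}+b(y) \tag{5}$$

where $b$ is an error term. In the variables $y$ and $w=z/s$, define

$$\begin{gathered}\Psi(y,w)=\big(y+r,\ w+\eta(w-q)+\langle\nabla q,r\rangle\big)\\ r=\eta\left((\nabla^2h)^2+\Lambda I\right)^{-1/2}(e_1-\nabla h),\qquad\Lambda=\|(e_1-\nabla h,\ q-w)\|\end{gathered} \tag{6}$$

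This map is smooth where $\Lambda>0$. Note that $w$ influences $y$ only through the regularization $\Lambda$.

**Lemma 2: Limit Map**

Let $K$ be a compact set on which $\Lambda>0$. Suppose that $s$, $\delta$, $\sigma$ and $\sup_K(\|\nabla b\|+\|\nabla^2b\|)$ tend to zero. Then $\|g\|\to\Lambda$, and one step of R-SFN on eq. (5), written in the variables $(y,w)$, tends to $\Psi$. Both limits are uniform on $K$.

**Proof**

Uniformly on $K$,

$$g=(\nabla h-e_1,\ q-w)+o(1),\qquad H=\begin{pmatrix}\nabla^2h+o(1)&\nabla q\\ \nabla q^T&-1/s\end{pmatrix}$$

so $\|g\|$ and $\lambda^2$ tend to $\Lambda$. Choose $c$ such that all these Hessians satisfy $H\preceq(c-1)I$. Block inversion gives $(cI-H)^{-1}\to(cI-\nabla^2h)^{-1}\oplus0$.

The functions $(t^2+\lambda^2)^{-1/2}$ and $t(t^2+\lambda^2)^{-1/2}$ extend continuously in $(1/(c-t),\lambda)$ to $[0,1]\times(0,\infty)$, with values $0$ and $-1$ at $t=-\infty$. Therefore

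$$A^{-1}\to\left((\nabla^2h)^2+\Lambda I\right)^{-1/2}\oplus0,\qquad e_3^THA^{-1}\to-e_3^T$$

The first limit gives $y^+-y\to r$. By the second, the last row of $H(x^+-x)=-\eta HA^{-1}(g+\zeta)$ reads

$$\langle\nabla q,y^+-y\rangle-(w^+-w)=\eta(q-w)+o(1)$$

which gives the last component of $\Psi$. ▲

## 3.2 A Contracting Block

**Definition 3: Block**

Let $0<\varepsilon\le1$. An $\varepsilon$-block of length $\ell\ge\eta$ and duration $N$ is a pair $h,q\in C_c^\infty(\mathbb R^2)$, supported in $[\eta/4,\ell-\eta/4]\times\mathbb R$, such that:

1. The partial derivatives of $q$ of orders $0$ to $3$, those of $h_u$ of orders $0$ to $2$, and $h_{vvv}$ are at most $\varepsilon$ in absolute value.
2. The points $\Psi^k(0)$, $0\le k\le N$, lie in $[0,\ell]\times\{(0,0)\}$, with $\nabla h=0$ at each of them, and $\Psi^N(0)=(\ell,0,0)$.

The *matrix* of the block is the Jacobian of $\Psi^N$ at $0$.

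Placing blocks end to end multiplies their matrices, so the matrices of $\varepsilon$-blocks form a semigroup $\mathcal S$. Let $E_{ij}(t)=I+te_ie_j^T$. For a positive diagonal matrix $D$,

$$E_{ij}(t)D=DE_{ij}(tD_{jj}/D_{ii}) \tag{7}$$

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-1,1]$.

**Lemma 3: Elementary Blocks**

For every $\varepsilon$, the semigroup $\mathcal S$ contains:

1. A positive diagonal matrix $U$ with $U_{22}>U_{33}$.
2. A positive diagonal matrix $V$ with $V_{22}<V_{11}<V_{33}$ and $\det V<1$.
3. For each $(i,j)\in\{(2,1),(3,2),(1,3)\}$ and every sufficiently small $|t|$, a matrix $DE_{ij}(t)$ with $D$ positive diagonal.

**Proof**

Let $\varphi(a)=(1+a^2)^{-1/2}$ and $\kappa(a)=(\varphi(a)-1)/a$, with $\kappa(0)=0$. Consider a point of the $u$-axis where $\nabla h=\nabla q=0$, $q=0$ and $\nabla^2h=\operatorname{diag}(0,a)$. There $r=\eta e_1$, $\Lambda=1$ and $d\Lambda=0$.

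The derivative of a matrix function at a diagonal matrix acts entrywise by divided differences [Bhatia, 1997]. Those needed here are $\varphi'(0)=0$ and $\kappa(a)$, so the Jacobian of $\Psi$ is

$$\begin{pmatrix}1&0&0\\ \eta\kappa(a)h_{uuv}&1-\eta a\varphi(a)+\eta\kappa(a)h_{uvv}&0\\ \eta q_{uu}&\eta q_{uv}&1+\eta\end{pmatrix} \tag{8}$$

Below, a *bump* at $(u_*,0)$ is a polynomial times a translate of one fixed smooth cutoff, equal to $1$ near that point and supported within distance $\eta/4$ of it.

*Plateaus.* Fix $a_0\ne0$ and take $q=0$, $h=\frac12a(u)R^2\chi(v/R)^2$. The function $a$ ramps from $0$ to $a_0$, stays constant across $m$ iterates, and ramps back. All these lengths are multiples of $\eta$.

Choosing first $R$ large and then the ramps slow gives the bounds in Definition 3 with $\varepsilon/2$. On the axis $h_{uuv}=0$ and $h_{uvv}=a'$, so eq. (8) is diagonal. Since $|a|\varphi(a)\le|a_0|\varphi(a_0)<1$, its diagonal is positive for slow ramps. The ramps therefore contribute a positive diagonal factor independent of $m$.

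*Part 1.* Take $a_0=-\alpha$, and add the bump $\frac c2(u-u_*)v^2$ at each plateau iterate. Here $c>0$ is small enough for Definition 3, independently of $\alpha$. The orbit is unchanged, and the middle entry of eq. (8) on the plateau is

$$1+\eta+\eta c/\alpha+\mathcal O(\alpha^{-2})$$

Choose $\alpha$ so that this exceeds $1+\eta$, and then take $m$ large.

*Part 2.* Since $(1-\eta)(1+\eta)<1$, some $a_0>0$ has $(1-\eta a_0\varphi(a_0))(1+\eta)<1$. Use this plateau with $m$ large.

*Part 3, $(2,1)$.* Add the bump $\frac c2(u-u_*)^2v$ at one plateau iterate of the block from part 2. As $\kappa(a_0)\neq0$, eqs. (7) and (8) give the matrix $VE_{21}(t)$, with $t$ a fixed non-zero multiple of $c$.

*Part 3, $(3,2)$.* Take $N=2$ and $h=0$, and let $q$ be the bump $c(u-\eta)v$ at $(\eta,0)$. The same equations apply.

*Part 3, $(1,3)$.* This step uses the regularization. Take $N=2$ and $h=0$, and let $q$ be the bump $c+q_1(u-\eta)+\frac12q_2(u-\eta)^2$ at $(\eta,0)$. Then $r=\eta(1+(q-w)^2)^{-1/4}e_1$. At $(\eta,0,0)$ its first component has value $r_0$ and differential $\theta(dw-q_1du)$, where

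$$r_0=\eta(1+c^2)^{-1/4},\qquad\theta=\tfrac12\eta c(1+c^2)^{-5/4}$$

Set $q_1=\eta c/r_0$ and $q_2=(\eta q_1+\theta q_1^2)/r_0$, both $\mathcal O(c)$. The first choice gives $w^+=0$, so for small $c$ we have a block of length $\eta+r_0$. The second removes the $du$ term from $dw^+$. The Jacobian of the second step is thus

$$\begin{pmatrix}1-\theta q_1&0&\theta\\0&1&0\\0&0&1+\eta+\theta q_1\end{pmatrix}$$

The block has matrix $DE_{13}(t)$ with $t=(1+\eta)\theta/(1-\theta q_1)$. As $c$ varies near $0$, this covers a neighborhood of $0$. ▲

**Lemma 4: Contraction**

For every $\varepsilon$, some $\varepsilon$-block has matrix $cI$ with $0<c<1/4$.

**Proof**

Call $Q$ *reachable* if $DQ\in\mathcal S$ for some positive diagonal $D$. The identity is reachable. Suppose $DQ\in\mathcal S$, and let $(i,j)$ be one of the three pairs in Lemma 3. One of $X=U$ and $X=V$ has $X_{jj}>X_{ii}$. By eq. (7), for small $|t|$ the semigroup contains

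$$D'E_{ij}(t)X^mDQ=D'X^mD\ E_{ij}\!\left(t\,\frac{D_{jj}X_{jj}^m}{D_{ii}X_{ii}^m}\right)Q$$

Since $m$ is arbitrary, $E_{ij}(t')Q$ is reachable for every real $t'$. The commutators of these three families of shears give the other three families. Hence every matrix in $SL_3(\mathbb R)$ is reachable.

In particular, $DP\in\mathcal S$ for a cyclic permutation matrix $P$. Then $\mathcal S$ contains $(V^mDP)^3=\det(V^mD)\,I$, and $\det V<1$. ▲

We call such a block *contracting*. For all sufficiently small $\rho$, which we call *admissible*, the $\Psi$-orbits from the closed $\rho$-ball about $0$ stay at distance less than $\eta/8$ from the orbit of $0$ for $N$ steps. They also satisfy $\frac12<\Lambda<2$, and end within $\rho/4$ of $(\ell,0,0)$.

## 3.3 Assembling the Objective

Take $\varepsilon$-blocks $(h_j,q_j)$ of lengths $\ell_j$, and positive scales $1\ge s_0\ge s_1\ge\cdots$. Put $u_0=0$, $u_{j+1}=u_j+s_j\ell_j$ and $y_j=(u-u_j,v)/s_j$. Define

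$$f(u,v,z)=F(u)+G(v)+W(z)+\sum_js_j^3\big[h_j(y_j)+\chi(z/s_j)q_j(y_j)\big] \tag{9}$$

The first three terms are as follows.

- Fix a smooth non-decreasing $\psi$, equal to $0$ up to $\eta/4$ and to $1$ from $\eta/2$ on. Let $F(0)=0$, let $F'=-s_0^2$ for $u\le0$, and on $[u_j,u_{j+1}]$ let
$$F'(u)=-s_j^2+(s_j^2-s_{j+1}^2)\,\psi\big((u-u_j)/s_j\big)$$
- Let $G(v)=\varepsilon v^4/(1+v^2)$.
- Let $W$ be smooth and even, with $W=-z^2/2$ on $[-1,1]$ and $|W'''|\le\varepsilon$. On $[0,\infty)$, let $W''$ be non-decreasing and eventually equal to $1$. Its critical points are then $0$ and two minimizers $\pm z_*$.

The iterates will pass through the cells

$$\mathcal C_j(\rho)=\left\{(u_j+s_ju,\ s_jv,\ s_j^2w):\|(u,v,w)\|\le\rho\right\}$$

**Lemma 5: Crossing a Block**

For each contracting $\varepsilon$-block and admissible $\rho$, the following holds for all sufficiently small $\gamma\le\min(\varepsilon,1/10)$. Suppose this block is the $j$th one in eq. (9), that

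$$s_j\le\gamma,\qquad s_{j+1}\ge(1-\gamma)s_j,\qquad\delta\le\gamma s_j^2$$

and that $\|\zeta\|\le\gamma\|g\|$ whenever $\|g\|\le2s_j^2$. Then $N$ steps of R-SFN carry $\mathcal C_j(\rho)$ into $\mathcal C_{j+1}(\rho/2)$. All these iterates lie within $s_j$ of $[u_j,u_{j+1}]\times\{(0,0)\}$, and satisfy $f_{zz}=-1$ and $s_j^2/2\le\|g\|\le2s_j^2$.

**Proof**

Apply eq. (4) at $(u_j,0,0)$ with $s=s_j$. The floor becomes $\delta/s_j^2\le\gamma$. Within distance $\eta/8$ of the reference orbit in the variables $(y,w)$, all other summands vanish. There the objective has the form of eq. (5), with

$$b_u=(1-s_{j+1}^2/s_j^2)\psi(u),\qquad b_v=s_j^{-2}G'(s_jv)$$

Thus $\nabla b$ and $\nabla^2b$ are $\mathcal O(\gamma)$.

Apply Lemma 2 successively to the $N$ steps. At each one, the strict bound $\Lambda<2$ ensures that the noise hypothesis applies. For small $\gamma$, the run is uniformly close to the $\Psi$-orbit with the same start. This gives the stated bounds and an endpoint within $\rho/3$ of $(\ell,0,0)$. Passing to the coordinates of the next cell multiplies distances by at most $(1-\gamma)^{-2}<3/2$. ▲

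**Theorem 1: Saddle Attraction**

Let $\eta\in(0,1]$, $0<M'\le M$ and $\delta=0$. In each case below there is a coercive $f:\mathbb R^3\to\mathbb R$ with bounded, $M'$-Lipschitz Hessian, whose only critical points are two global minimizers and a strict saddle $x_s$.

1. Given any ball $B$, one can choose $f$ and $\sigma>0$ so that every run of R-SFN from $B$, with any noise of level $\sigma$, converges to $x_s$.
2. Given any function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$, one can choose $f\in C^3$ and a ball $B$ so that every run from $B$ with $\|\zeta\|\le\omega(\|g\|)\|g\|$ converges to $x_s$.

**Proof**

By eq. (4), it suffices to take $M=1$ and to find some ball, which can then be moved and dilated for part 1. Below, $C$ depends only on $\eta$.

*Part 1.* Use one contracting $\varepsilon$-block for all $j$, with $\rho$ and $\gamma$ from Lemma 5. Set $\sigma=\gamma$ and $s_j=\gamma(1-\gamma)^j$. Then $u_j$ has a finite limit $u_\infty$. Extend $F$ by $F(u)=F(u_\infty)+G(u-u_\infty)$ for $u\ge u_\infty$. By Lemma 5, every run from $\mathcal C_0(\rho)$ converges to $x_s=(u_\infty,0,0)$.

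The summands of eq. (9) have disjoint supports and third derivatives bounded by $C\varepsilon$. The same bound holds for $F'''$, $G'''$ and $W'''$. Integrating in $u$, the derivatives of order $i\le2$ of the $j$th summand are at most $C\varepsilon(s_j\ell_j)^{3-i}$, which tends to $0$. Also $F',F''\to0$ at $u_\infty$. Hence $f$ is $C^2$ across the plane $u=u_\infty$, with bounded, $C\varepsilon$-Lipschitz Hessian. It is coercive because $F,G,W$ are coercive and the sum is bounded.

Choose $\varepsilon$ so small that $C\varepsilon\le M'$ and

$$f_u\le-s_{j+1}^2+C\varepsilon s_j^2<0\qquad\text{for }u\in[u_j,u_{j+1}]$$

Then no critical point has $u<u_\infty$. For $u\ge u_\infty$ we have $f=F+G+W$. The critical points are therefore $x_s$, with Hessian $\operatorname{diag}(0,0,-1)$, and the global minimizers $(u_\infty,0,\pm z_*)$.

*Part 2.* For each $m\ge1$ take a contracting $(\varepsilon/m)$-block, of length $\ell^{(m)}$. Choose admissible radii $\rho_1>\rho_2>\cdots$ that are powers of two. Let $\gamma_m\le\varepsilon/m$ satisfy Lemma 5 for the $m$th block and for every power of two in $[\rho_{m+1},\rho_m]$. Choose $\bar s_m\le\gamma_m$ with

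$$\omega\le\gamma_m\ \text{ on }(0,2\bar s_m^2],\qquad\bar s_m\ell^{(m)}/\gamma_m\le2^{-m}$$

Start from $s_0=\bar s_1$. In stage $m$, repeat the $m$th block with scale ratio $1-\gamma_m$. Do so at least $\log_2(\rho_m/\rho_{m+1})$ times, and until the scale is at most $\bar s_{m+1}$.

By Lemma 5, a run that enters stage $m$ in the cell of radius $\rho_m$ enters stage $m+1$ in the cell of radius $\rho_{m+1}$. Stage $m$ has length at most $2^{-m}$, so $u_\infty$ is finite and the argument of part 1 applies. Now the third derivatives of $F$ and of the sum also tend uniformly to zero at $u=u_\infty$. Thus $f\in C^3$. ▲

Since $B$ is arbitrary in part 1, the failure probability can be made as close to one as desired under any given random initialization. On the same objective, gradient descent with a small step reaches a global minimizer from almost every start [Lee et al., 2016].

Part 2 meets the $C^3$ assumption of [Simpson and Becker, 2023], and covers the noise level $\mathcal O(\|g\|^{1/2})$ selected in their convergence proof. The failure is also local: every neighborhood of $x_s$ contains a cell whose orbits never leave that neighborhood.

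# 4 Escape Time

We now restore the floor and measure its effect through

$$\tau=\min\left\{k:\mu(x_{(k)})>-\sqrt\delta\right\}$$

## 4.1 Lower Bound

The controller keeps working as long as the gradient term dominates the floor. We can therefore stop shrinking the blocks at a scale of order $\sqrt\delta$.

**Theorem 2: Slow Escape**

Let $M=1$ and $\eta\in(0,1]$. There are constants $\sigma,L,\Delta,c,\delta_0>0$ and a ball $B\subset\mathbb R^3$ with the following property. For every $\delta\in(0,\delta_0]$, some $f\in C^\infty$ satisfies Assumption 1, has $f-\inf f\le\Delta$ and $\|g\|\ge c$ on $B$, and gives

$$\mu(x_{(k)})\le-1\qquad\text{for all }k\le\delta^{-3/2}$$

on every run from $B$ with noise of level $\sigma$.

**Proof**

Take the block, $\rho$ and $\gamma$ from part 1 of Theorem 1, and set $\sigma=\gamma$ and $\delta_0=\gamma^3$. Use $J=\lceil\delta^{-3/2}\rceil$ copies of the block in eq. (9), with

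$$s_j=\max\left\{\gamma(1-\gamma)^j,\sqrt{\delta/\gamma}\right\}$$

For $u\ge u_J$ put $F'=-s_J^2+\gamma\psi(u-u_J)$, which is positive once $u\ge u_J+1$. The objective is smooth, and the earlier derivative bounds hold uniformly in $\delta$.

The cell $\mathcal C_0(\rho)$ does not depend on $\delta$; let $B$ be a ball inside it. Lemma 5 gives $\|g\|\ge\gamma^2/2$ on $B$, and $f_{zz}=-1$ at all iterates through step $JN$. Finally,

$$-\inf F\le1+\ell\sum_{j<J}s_j^3\le1+\ell\left(\gamma^2+2\gamma^{-3/2}\right)$$

The other terms of eq. (9) are bounded below, and $f$ is bounded above on $B$, uniformly in $\delta$. This gives $\Delta$. ▲

## 4.2 Upper Bound

In the next lemma we normalize $M=\delta=\eta=1$ and assume $L\ge1$. The proof is in Appendix A.

**Lemma 6: The Stuck Set Is Thin**

Under Assumption 1, the following holds with an absolute constant $c\in(0,1/16]$. Let $T\ge2\log_2(2L)+2$ be an integer, $\rho=c/T^3$ and $\sigma\le c/(LT)$. Call a point *slow* if $\|A^{-1}g\|\le\rho$. Fix $\xi_{(0)},\dots,\xi_{(T-1)}$ in Definition 2, and let $\mathcal X$ be the set of starting points with $\mu\le-1$ whose iterates $0,\dots,T-1$ are all slow. Then $\mathcal X$ occupies at most a fraction $n(5/6)^{T/2}/a$ of any ball of radius $a\le\rho$.

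**Theorem 3: Escape Time**

There are absolute constants $c,C>0$ such that the following holds. Let Assumption 1 hold, with $\eta=1$, $0<\delta\le L^2$, $g_{(0)}\ne0$, and uniform noise of level $\sigma\in(0,1)$. For $p\in(0,1)$ put

$$\Gamma=1+\frac{M^2(f(x_{(0)})-\inf f)}{\delta^{3/2}},\qquad T=\left\lceil C\log\left(\frac{2n\Gamma L}{p\sigma\sqrt\delta}\Big(1+\frac\delta{M\|g_{(0)}\|}\Big)\right)\right\rceil$$

If $\sigma\le c\sqrt\delta/(LT)$, then $\tau\le C\,\Gamma\,T^7$ with probability at least $1-p$.

**Proof**

By eq. (4) with $s=\sqrt\delta/M$, assume $M=\delta=1$. Let $k_0=0$, and let $k_1<k_2<\cdots$ be the positive times at which the iterate is not slow. By Lemma 1 there are at most $8\Gamma/\rho^2$ of these.

At each $k_i$ we have $\|g\|\ge\min(\rho,\|g_{(0)}\|)$ and $\|A\|\le L+1+\|g\|$. Given the past, $x_{(k_i+1)}$ is therefore uniform on an ellipsoid $\mathcal E$ whose semi-axes are at least

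$$a=\sigma\min(\rho,\|g_{(0)}\|)/(3L)$$

Since $k_i$ is a stopping time, the following $T$ noise vectors are independent of this point and of the past. Condition on them, and form the set $\mathcal X$ of Lemma 6.

The $(a/n)$-neighborhood of $\mathcal E$ has volume at most $(1+1/n)^n|\mathcal E|\le3|\mathcal E|$. Integrating Lemma 6 over all balls of radius $a/n$ centered in that neighborhood gives

$$\frac{|\mathcal X\cap\mathcal E|}{|\mathcal E|}\le\frac{3n^2(5/6)^{T/2}}a$$

For large $C$, the product of this bound and $1+8\Gamma/\rho^2$ is at most $p$. So with probability at least $1-p$, no $x_{(k_i+1)}$ lies in its stuck set. On this event, $\tau>k_i+1$ implies that $k_{i+1}$ exists and is at most $k_i+T$. Hence $\tau\le1+8\Gamma T/\rho^2\le C\Gamma T^7$. ▲

Take $\eta=1$ and uniform noise of level $\sigma=\delta$, for example. On the problem class of Theorem 2, both theorems apply for small $\delta$, and the worst-case escape time lies between $\delta^{-3/2}$ and $\mathcal O(\delta^{-3/2}\log^7(1/\delta))$.

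# 5 Saddle Avoidance Without a Floor

The controller acts through the Taylor remainder of the gradient, whose size relative to $\|g\|$ is $\mathcal O(\|g\|/\lambda^2)$. With $\lambda^2=M\|g\|$ this ratio need not vanish, so it can overpower small noise. Slightly more regularization reverses the comparison.

**Assumption 2: Dominant Noise**

In place of eq. (3), $\lambda>0$ and $\sigma\in(0,1]$ are continuous functions of $t=\|g\|>0$, and

$$t/\lambda^2+\lambda^2=o(\sigma)\qquad\text{as }t\to0$$

We use the following estimate, proved in Appendix B.

**Lemma 7: Negative Moment**

Let $\xi$ be uniform in the unit ball of $\mathbb R^n$, and let $e$ be a unit vector. There are $\alpha,\varepsilon_0>0$, depending only on $n$, with the following property. If $\phi$ is $\varepsilon_0$-Lipschitz and $|\phi|\le\varepsilon_0$ on the ball, then $Y=\langle e,\xi\rangle+\phi(\xi)$ has a density, and

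$$\mathbb E|a+Y|^{-\alpha}\le|a/2|^{-\alpha}\qquad\text{for all }a\ne0$$

**Theorem 4: Saddle Avoidance**

Let Assumptions 1 and 2 hold, with $\eta=1$ and uniform noise. From any non-critical starting point, the probability that eq. (2) converges to a strict saddle is zero.

**Proof**

Near a strict saddle $x_s$, the spectral projector of $H(x)$ onto the eigenvalues close to $\mu(x_s)$ is Lipschitz in $x$. Applying it to a fixed lowest eigenvector of $H(x_s)$ and normalizing gives a Lipschitz unit field $e(x)$ with

$$HA^{-1}e=-e+\mathcal O(\lambda^2)$$

Put $\nu=\langle e,g\rangle$ and $d=A^{-1}(g+\zeta)$, and write $g^+=g-Hd+E$. Then

$$\nu^+=2\nu+\langle e,\zeta\rangle-\langle HA^{-1}e+e,\ g+\zeta\rangle+\langle e,E\rangle+\langle e^+-e,\ g^+\rangle \tag{10}$$

Regard each term as a function of $\xi$, and measure it by its supremum plus its Lipschitz constant. In this sense $d$ and $e^+-e$ are $\mathcal O(\|g\|/\lambda)$. Since $\|E\|\le M\|d\|^2/2$ and $\|\partial E/\partial d\|\le M\|d\|$, we have $E=\mathcal O(\|g\|^2/\lambda^2)$. As $\|HA^{-1}\|\le1$, we also have $g^+=\mathcal O(\|g\|)$.

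By Assumption 2, the last three terms of eq. (10) are thus $o(\sigma\|g\|)$. At non-critical points of a small ball $\mathcal N$ about $x_s$, we obtain

$$\nu^+=\sigma\|g\|(a+Y),\qquad a=\frac{2\nu}{\sigma\|g\|}$$

with $Y$ as in Lemma 7. Hence $\nu^+\ne0$ almost surely, and $\mathbb E|\nu^+|^{-\alpha}\le|\nu|^{-\alpha}$ when $\nu\ne0$.

Started at any time with $\nu\ne0$ and stopped on leaving $\mathcal N$, the process $|\nu|^{-\alpha}$ is a non-negative supermartingale. It is therefore almost surely bounded. So an infinite run almost surely does not converge to a critical point in $\mathcal N$. Countably many such balls cover the strict saddles.

It remains to exclude stopping exactly at a strict saddle. These points form a null set, because $H=0$ almost everywhere on $\{g=0\}$, and every step has a conditional density. ▲

For fixed $\sigma$, Assumption 2 holds whenever $\lambda^2=M(t)\,t\to0$ with $M(t)\to\infty$, however slowly. Theorem 1 shows that no constant $M$ suffices at all noise levels. Letting the noise level vanish as well recovers fast local convergence.

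**Corollary 1: Avoidance with Super-Linear Convergence**

Under Assumption 1, take $g_{(0)}\ne0$, $\eta=1$, $\lambda^2=M\|g\|+\|g\|^{1/2}$, and uniform noise of level $\sigma=\lambda/(8(L+\lambda))$. Then $f$ decreases and $g_{(k)}\to0$. Almost surely, if the iterates converge, their limit has $H\succeq0$. If $H\succ0$ there, then $\|g_{(k+1)}\|=\mathcal O(\|g_{(k)}\|^{5/4})$.

**Proof**

Lemma 1 gives descent and the summability of $\lambda\|g\|^2/(L+\lambda)^2$, which forces $g\to0$. For small $t$, the level $\sigma$ has order $t^{1/4}$, while $t/\lambda^2+\lambda^2=\mathcal O(t^{1/2})$. So Theorem 4 applies. Near a limit with $H\succ0$,

$$g^+=(I-HA^{-1})g-HA^{-1}\zeta+\mathcal O(\|g\|^2)$$

and $\|I-HA^{-1}\|=\mathcal O(\lambda^2)$, which gives the rate. ▲

# 6 Discussion

R-SFN combines two attractive ideas. The saddle-free scaling makes all strongly negative directions grow at nearly the same rate, and gradient regularization makes the step length respond to every coordinate. Together they allow an objective to stabilize its own saddle. The floor is what limits this effect, and its size determines the worst-case escape time.

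These are worst-case results. The noise level tolerated in Theorem 1 comes from a compactness argument and is presumably very small, so we make no claim about how often the phenomenon occurs in practice. The negative results concern noise added to the gradient as in eq. (3), and do not cover perturbations of fixed absolute size.

Several questions remain. Our saddle has a two-dimensional Hessian kernel, and we do not know whether one dimension suffices. We obtain a fixed noise level with a Lipschitz Hessian, and an arbitrarily slowly vanishing level with a $C^3$ objective. Whether a $C^3$ objective can resist a fixed level is open, as is the analytic case. We have not optimized the logarithmic factor in Theorem 3.

# References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] C. Bonatti, L. J. Díaz, and E. R. Pujals. "A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources". In: *Annals of Mathematics* 158 (2003).

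[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint. "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems". In: *SIAM Journal on Optimization* 20 (2010).

[4] Y. N. Dauphin et al. "Identifying and attacking the saddle point problem in high-dimensional non-convex optimization". In: *NeurIPS* (2014).

[5] N. Doikov and Y. Nesterov. "Gradient regularization of Newton method with Bregman distances". In: *Mathematical Programming* (2023).

[6] S. S. Du et al. "Gradient descent can take exponential time to escape saddle points". arXiv:1705.10412 (2017).

[7] J. Franks. "Necessary conditions for stability of diffeomorphisms". In: *Transactions of the AMS* 158 (1971).

[8] N. J. Higham. *Functions of Matrices*. SIAM, 2008.

[9] C. Jin et al. "How to escape saddle points efficiently". arXiv:1703.00887 (2017).

[10] T. Kato. "Continuity of the map $S\to|S|$ for linear operators". In: *Proceedings of the Japan Academy* 49 (1973).

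[11] J. D. Lee et al. "Gradient descent only converges to minimizers". In: *COLT* (2016).

[12] S. Li and J. Hu. "Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance". arXiv:2610.07777 (2026).

[13] K. Mishchenko. "Regularized Newton method with global $\mathcal O(1/k^2)$ convergence". In: *SIAM Journal on Optimization* 33 (2023).

[14] S. Paternain, A. Mokhtari, and A. Ribeiro. "A Newton-based method for nonconvex optimization with fast evasion of saddle points". In: *SIAM Journal on Optimization* 29 (2019).

[15] R. Pemantle. "Nonconvergence to unstable points in urn models and stochastic approximations". In: *Annals of Probability* 18 (1990).

[16] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. "Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework". arXiv:2608.03001 (2026).

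[17] H. Schaeffer and S. G. McCalla. "Extending the step-size restriction for gradient descent to avoid strict saddle points". arXiv:1908.01753 (2019).

[18] C. Simpson and S. Becker. "Regularized Saddle-Free Newton: a globally convergent and efficient non-convex Newton method". Manuscript, December 5, 2023.

[19] C. Simpson and S. Becker. Revised version of [18]. arXiv:2612.15946 (2026).

[20] T. T. Truong et al. "A fast and simple modification of Newton's method avoiding saddle points". In: *Journal of Optimization Theory and Applications* (2023).

# Appendices

## Appendix A

We first record a logarithmic perturbation bound, in the spirit of [Kato, 1973]. Let $H,H'$ be symmetric with norms at most $L$, and let $L,\lambda\ge1$. Then

$$\left\|(H^2+\lambda^2I)^{1/2}-(H'^2+\lambda^2I)^{1/2}\right\|\le(3+\log L)\|H-H'\| \tag{11}$$

By the integral formula for the square root [Higham, 2008], the difference equals

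$$\frac2\pi\int_0^\infty t^2\left[(H'^2+\kappa^2I)^{-1}-(H^2+\kappa^2I)^{-1}\right]dt,\qquad\kappa=\sqrt{t^2+\lambda^2}$$

The resolvent identity bounds the bracket by $2L\kappa^{-4}\|H-H'\|$. Applied after the splitting

$$(H^2+\kappa^2I)^{-1}=\frac{(H-i\kappa I)^{-1}-(H+i\kappa I)^{-1}}{2i\kappa}$$

it also gives the bound $\kappa^{-3}\|H-H'\|$. The integrand thus has norm at most $\min(1,1/t,2L/t^2)\|H-H'\|$, and eq. (11) follows.

**Proof of Lemma 6**

All implied constants are absolute, and $c$ is taken sufficiently small. If the ball meets $\mathcal X$, fix a point $\bar x$ in the intersection. Let $\bar H=H(\bar x)$ have least eigenvalue $-m\le-1$, with unit eigenvector $e$. Consider two runs $x_{(k)},x'_{(k)}$ that start in the intersection and initially differ by a multiple of $e$.

At a slow point $\|g\|\le2L\lambda\rho$. Hence $\|\zeta\|\le\lambda\rho$, and $d=A^{-1}(g+\zeta)$ has norm at most $2\rho$. Through time $T$, both runs therefore stay within $R=4T\rho\le1/4$ of $\bar x$.

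*Step 1: the regularization becomes small.* From $\lambda^2\le1+2L\lambda\rho$ we get $\lambda_{(0)}\le2L$. Along the run,

$$g^+=(A-H)d-\zeta+\mathcal O(\rho^2),\qquad\|A-H\|\le\lambda+2(m+R)$$

Thus $\lambda^+\le1+\|g^+\|\le1+(\lambda+m)/2$, and so $\lambda_{(k)}\le3m+2^{1-k}L$. It follows that

$$b_k=1+\frac m{\sqrt{m^2+\lambda_{(k)}^2}}\ge1+\frac1{\sqrt{17}}>\frac65$$

for at least $T/2$ of the indices $k<T$. For all indices, $b_k\ge1$.

*Step 2: the difference evolves almost linearly.* Put $v=x-x'$ and $|v|_*=\|(\bar H^2+I)^{1/2}v\|$. Since $\|g-g'-\bar Hv\|\le R\|v\|$, we have

$$\|g-g'\|\le2|v|_*,\qquad|\lambda-\lambda'|\le|v|_*,\qquad\|\zeta-\zeta'\|\le2\sigma|v|_*$$

Together with eq. (11), this gives $\|A-A'\|=\mathcal O(T)|v|_*$. Therefore

$$A(d-d')=(g-g')+(\zeta-\zeta')-(A-A')d'=\bar Hv+\mathcal O(T\rho+\sigma)|v|_*$$

In particular $\|d-d'\|\le2|v|_*$. Let $\bar A=(\bar H^2+\lambda^2I)^{1/2}$, with $\lambda$ taken from the first run. By eq. (11), $\|A-\bar A\|=\mathcal O(T^2\rho)$, so

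$$\bar A(d-d')=\bar Hv+\mathcal O(c/T)|v|_*$$

Since $|\bar A^{-1}a|_*\le\|a\|$ for every vector $a$, we conclude that

$$\left|v^+-(I-\bar A^{-1}\bar H)v\right|_*\le\frac{|v|_*}{4T} \tag{12}$$

*Step 3: the runs separate.* At step $k$, the matrix $I-\bar A^{-1}\bar H$ has $*$-norm $b_k$ and multiplies $e$ by $b_k$. Put $\hat v_{(k)}=v_{(k)}/\prod_{i<k}b_i$. By eq. (12), $|\hat v_{(k)}|_*\le2|v_{(0)}|_*$ for $k\le T$.

The projection of $\hat v$ onto $e$ therefore changes by at most $|v_{(0)}|_*/(2T)$ per step in the $*$-norm. It retains at least half its initial length, and

$$2R\ge\|v_{(T)}\|\ge\tfrac12(6/5)^{T/2}\|v_{(0)}\|$$

So within the ball, each line parallel to $e$ meets $\mathcal X$ in a set of diameter at most $(5/6)^{T/2}$. The central section of a ball of radius $a$ has measure at most $n/a$ times the volume of the ball. Fubini's theorem finishes the proof. ▲

## Appendix B

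**Proof of Lemma 7**

Take $\varepsilon_0\le1/2$. Then $|Y|\le2$, so the inequality holds pointwise for $|a|\ge4$. Assume $0<|a|\le4$.

Along lines parallel to $e$, the function $Y$ has slope at least $1/2$. It therefore has a density bounded in terms of $n$. Consequently $Z=\log|a+Y|$ satisfies $\mathbb E\exp(|Z|/2)\le C_n$, and Taylor expansion gives

$$\mathbb E\exp(-\alpha Z)\le\exp\left(-\alpha\,\mathbb EZ+C_n'\alpha^2\right)\qquad\text{for }0<\alpha\le1/4$$

It suffices to bound $\mathbb EZ-\log|a/2|$ below by a positive constant, and then to take $\alpha$ small.

Let $m(a)=\mathbb E\log|a+\langle e,\xi\rangle|$. Replacing $\log|\cdot|$ by the $1/\kappa$-Lipschitz function $\log\max(|\cdot|,\kappa)$ changes both expectations by $\mathcal O(\kappa)$. Hence $m$ is continuous on $[-4,4]$, and $|\mathbb EZ-m(a)|=\mathcal O(\sqrt{\varepsilon_0})$ uniformly.

The law of $\langle e,\xi\rangle$ is symmetric and unimodal, so it is a mixture of uniform laws on centered intervals. Thus $m(a)-\log|a/2|$ is a mixture of the numbers

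$$\frac1{2t}\int_{2-t}^{2+t}\log|s|\,ds,\qquad t>0$$

These are all positive. For $t\le1$ the integrand is positive almost everywhere. For $1<t\le2$ the integral is at least $3\log3-3>0$. For $t>2$ it is at least $4\log4-5>0$.

So $m(a)-\log|a/2|$ is positive and continuous for $0<|a|\le4$, and tends to $+\infty$ as $a\to0$. Its infimum is therefore positive, and a small $\varepsilon_0$ completes the proof. ▲
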